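# Short proofs of the probabilistic bounds on the split and triangle closures

Claude

*Autonomous unpublished manuscript*

**Abstract**

Basu, Cornuéjols and Molinaro studied relaxed corner polyhedra with a uniformly random fractional point and independent, uniformly random unit rays. They gave two main theorems. With two rows, the split closure is far from the triangle closure in some cost direction, with an explicit lower bound on the probability. With a fixed number of rows, many rays, and independent costs uniform in a fixed interval $[\epsilon,1]$, $\epsilon>0$, simple split cuts are with high probability almost exact on average.

We give short, self-contained proofs of both theorems with the original constants. They start from the two sides of one elementary estimate on the coefficients of a split cut. Our proof of the first theorem also recovers a factor $2\pi$ that the argument in the 2010 preprint does not account for. Finally, we show that for any fixed approximation factor, the probability in the first theorem tends to 1 as the number of rays grows.

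## 1 Introduction

Let $f\in\mathbb R^m\setminus\mathbb Z^m$ and let $r^1,\dots,r^n\in\mathbb R^m$ be nonzero vectors, called *rays*. As in [5], the tuple $\mathcal E=\langle f,r^1,\dots,r^n\rangle$ is an *ensemble*. The associated relaxed corner problem, which goes back to Andersen et al. [1], minimizes a non-negative linear cost $cs$ over

$$P(\mathcal E)=\Big\{s\in\mathbb R^n_+ : f+\sum_{j=1}^n r^js_j\in\mathbb Z^m\Big\}.$$

**Intersection cuts.** Suppose that the interior of a closed convex set $X\subseteq\mathbb R^m$ contains $f$ and no integer point. Then $X$ yields the following valid inequality for $P(\mathcal E)$ [3]:

$$\sum_{j=1}^n\psi_X(r^j)s_j\ge 1,\qquad \psi_X(r)=\inf\{\lambda>0: f+r/\lambda\in X\}.$$

The *split closure* $S(\mathcal E)$ consists of the points of $\mathbb R^n_+$ that satisfy all such cuts with $X$ of the form $\{x:b_1\le ax\le b_2\}$. Using only the *simple* splits $\{x:\lfloor f_i\rfloor\le x_i\le\lceil f_i\rceil\}$ gives the weaker closure $G(\mathcal E)$. For $m=2$, using triangles gives the *triangle closure* $T(\mathcal E)$.

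**Strength of relaxations.** Basu, Bonami, Cornuéjols and Margot [4] showed that $S(\mathcal E)$ can be weaker than $T(\mathcal E)$ by any factor. Basu, Cornuéjols and Molinaro [5] asked what happens for random ensembles. Their Theorem 1 says that a large gap is not rare if the cost is chosen adversarially. Their Theorem 2 says that the gap almost vanishes if there are many rays and the costs are random and bounded away from zero.

**Our results.** We reprove both theorems in full, using no lemma of [5].

The main simplification is in Theorem 1. The proof in [5] dominates splits by "pseudo-splits", reduces these to two extreme ones by a geometric argument, and passes from two rays to $n$ rays through a dilation description of the worst-cost measure. These steps fill its Appendices A and B. We replace them by writing down one point and checking it against every split with the triangle inequality. We then look for the two rays in two fixed arcs of the circle, so no angle depending on $f$ has to be estimated.

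The fixed arcs also close a gap. The proof of Lemma 5 in [5] bounds an angle from below by a function $g$, and then uses $g$ as a lower bound on a probability, although that probability is the angle divided by $2\pi$. We show that Theorem 1 nevertheless holds as printed. A few more lines show that the probability in it tends to 1 (Proposition 1).

For Theorem 2, a bound on the norm of dual solutions replaces the construction of a primal solution from $2^{m-1}$ pieces of a rotated cap. Linearity of expectation replaces the case analysis on costs, and no concentration inequality is needed.

**Related work.** The closest work is [5], and we know of no other proof of these theorems. All our comments on it concern the preprint of October 2010; we have not consulted the proceedings version. From [5] we keep the two-ray configuration and its triangle, the use of the symmetries of the square, the idea of finding cheap rays in small caps, and the lower bound for simple splits.

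Taking the coefficients of a cut as the cost vector is due to Goemans [8]. Padding a point of the split closure with zeros appears in Del Pia, Wagner and Weismantel [7, Section 2]. Bounding the width of a split by the integrality of its normal is a standard device; see for instance [6, Section 6.3].

Averkov, Basu and Paat [2, Theorem 3] prove a deterministic relative of Proposition 1. For every rational $f\notin\mathbb Z^2$, splits fail to approximate cuts from sets with at most three facets within a factor independent of the rays. Other probabilistic comparisons of splits and triangles are given in [7, 9].

## 2 Preliminaries

**Measures of strength.** For $A\subseteq\mathbb R^n_+$, $B\subseteq\mathbb R^n_+$ and $c\in\mathbb R^n_+$, let

$$\operatorname{gap}(A,B,c)=\frac{\inf\{cs:s\in A\}}{\inf\{cs:s\in B\}},$$

with value $+\infty$ when $A$ is empty or the denominator is zero. The *worst-cost* measure, and the *average-cost* measure for a cost distribution $\mathcal C$, are

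$$\operatorname{wc}(A,B)=\sup_{c\in\mathbb R^n_+}\operatorname{gap}(A,B,c),\qquad \operatorname{avg}(A,B,\mathcal C)=\mathbb E_{c\sim\mathcal C}\big[\operatorname{gap}(A,B,c)\big].$$

**Random model.** Under $\mathcal D^m_n$, the point $f$ is uniform in $(0,1)^m$ and the $n$ rays are uniform on the unit sphere, all independently. Under $\mathcal P_\epsilon$, where $0<\epsilon\le1$, the costs are independent and uniform in $[\epsilon,1]$.

The rays in [5] are described as uniform rational unit vectors, but all probabilities there are computed from normalized surface measure, so this is the measure we use. Our deterministic lemmas hold for rational and irrational data alike.

**Split coefficients.** For $a\in\mathbb Z^m$ with $af\notin\mathbb Z$, the split $\{x:\lfloor af\rfloor\le ax\le\lceil af\rceil\}$ has coefficients

$$\psi_a(r)=\max\Big\{\frac{ar}{\lceil af\rceil-af},\ \frac{-ar}{af-\lfloor af\rfloor}\Big\}.$$

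Both denominators lie between $\operatorname{dist}(af,\mathbb Z)$ and 1, so

$$|ar|\ \le\ \psi_a(r)\ \le\ \frac{|ar|}{\operatorname{dist}(af,\mathbb Z)}.\tag{1}$$

Section 3 uses the left inequality and Section 4 the right one.

In the plane, the cuts $\psi_a$ with $a_1,a_2$ coprime already define $S(\mathcal E)$. Indeed, let $\{x:b_1\le ax\le b_2\}$ yield a cut. The set $\{az:z\in\mathbb Z^2\}$ misses $(b_1,b_2)$ and so is not dense in $\mathbb R$. Hence $a$ can be scaled to have coprime integer entries. That set is then $\mathbb Z$, so $[b_1,b_2]\subseteq[\lfloor af\rfloor,\lceil af\rceil]$, and enlarging a split only strengthens its cut.

## 3 Worst-cost measure in the plane

**Theorem 1** ([5, Theorem 1]). *Let $\alpha\ge1$, $\beta\in[0,1]$ and $\mathcal E\sim\mathcal D^2_n$. Then*

$$\Pr\big(\operatorname{wc}(T(\mathcal E),S(\mathcal E))\ge\alpha\big)\ \ge\ \Big[1-2\Big(1-g\big(\tfrac{\beta}{4\alpha}\big)\Big)^n\Big]\Big[\frac{1-\beta}{\alpha}-\frac{1-\beta^2}{4\alpha^2}\Big],$$

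*where*

$$g(x)=\frac{x}{0.75-(2-\sqrt2)x}-\frac{x}{1-(2-\sqrt2)x}.$$

We first show that two rays with very different slopes force a large gap if they cross the same edge of the unit square. Then we estimate how often such a pair occurs.

### 3.1 A bad pair of rays

Let $I=\{0\}\times(0,1)$ be the open left edge of the unit square.

**Lemma 1.** *Let $\mathcal E$ be an ensemble in $\mathbb R^2$ with $0<f_1<1$. Suppose that two of its rays are positive multiples of $u=(-1,u_2)$ and $v=(-1,v_2)$, that $d=|u_2-v_2|>0$, and that $f+f_1u$ and $f+f_1v$ lie in $I$. Then $\operatorname{wc}(T(\mathcal E),S(\mathcal E))\ge d/2$.*

*Proof.* Multiplying a ray and its cost by the same positive number changes no gap, so assume $r^1=u$ and $r^2=v$. The two points in $I$ are at distance $f_1d$, hence $f_1d<1$.

We claim that $s^*=(1/d,1/d,0,\dots,0)$ lies in $S(\mathcal E)$. Consider a cut $\psi_a$ with $a_1,a_2$ coprime. If $a_2\neq0$, then (1) gives

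$$\psi_a(u)+\psi_a(v)\ \ge\ |au|+|av|\ \ge\ |a(u-v)|\ =\ |a_2|\,d\ \ge\ d.$$

If $a_2=0$, the split is $\{x:0\le x_1\le1\}$ and $\psi_a(u)=1/f_1>d$. In both cases $s^*$ satisfies the cut.

Now let $X$ be the triangle with vertices $f+u$, $f+v$ and $f-\eta(u+v)$. For $\eta=0$ it lies in $\{x:-1<x_1<1\}$ and meets the line $x_1=0$ only within $I$, so it contains no integer point. By compactness this remains true for a small $\eta>0$, and then $f$ is interior to $X$. Take $c_j=\psi_X(r^j)$ for all $j$. We have $cs\ge1$ on $T(\mathcal E)$, while $c_1=c_2=1$ gives $cs^*=2/d$. ∎

### 3.2 Probability of a bad pair

**Lemma 2.** *Let $\alpha\ge1$, $\varphi=\arctan(1/\alpha)$ and $0\le\theta\le\varphi$. For $\mathcal E\sim\mathcal D^2_n$,*

$$\Pr\big(\operatorname{wc}(T(\mathcal E),S(\mathcal E))\ge\alpha\big)\ \ge\ \Big[1-2\Big(1-\frac{\varphi-\theta}{2\pi}\Big)^n\Big]\tan\theta.$$

*Proof.* We may assume $\theta>0$. Define a triangle with base $I$, and two arcs, by

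$$\Delta=\{x:0<x_1<\min(x_2,1-x_2)\tan\theta\},\qquad A_\pm=\{(-\sin\gamma,\pm\cos\gamma):\theta<\gamma<\varphi\}.$$

Fix $f\in\Delta$. A ray in $A_\pm$ is a positive multiple of $(-1,\pm\cot\gamma)$, with $\alpha<\cot\gamma<\cot\theta$. Starting from $f$, it meets the line $x_1=0$ at height $f_2\pm f_1\cot\gamma$, which is in $(0,1)$ by the definition of $\Delta$. So if each arc contains a ray, Lemma 1 applies with $d>2\alpha$. Each arc has length $\varphi-\theta$, so by the union bound this happens with probability at least the expression in brackets.

Quarter turns about $(\frac12,\frac12)$ preserve $\mathbb Z^2$ and the random model, so the same bound holds for $f$ in any of the four rotated copies of $\Delta$. Each copy has area $\frac14\tan\theta$, and they are disjoint because $\theta\le\pi/4$. ∎

### 3.3 Proof of Theorem 1

Apply Lemma 2 with $\theta=(1-\beta)\varphi$. It remains to compare constants, for which we use

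$$\varphi\ge\frac{\pi}{4\alpha},\qquad \varphi\ge\frac1\alpha-\frac1{4\alpha^2},\qquad 0\le g(x)\le\frac x2\quad\text{for }0\le x\le\tfrac14.$$

The first inequality is the concavity of $\arctan$ on $[0,1]$. The second comes from integrating $\frac1{1+z^2}=1-\frac{z^2}{1+z^2}\ge1-\frac z2$ over $[0,1/\alpha]$. For the third, $g(x)$ equals $x/4$ divided by the product of its two denominators, and this product is at least $0.6\cdot0.85>\frac12$. Therefore

$$\frac{\varphi-\theta}{2\pi}=\frac{\beta\varphi}{2\pi}\ge\frac{\beta}{8\alpha}\ge g\Big(\frac{\beta}{4\alpha}\Big)$$

and

$$\tan\theta\ge(1-\beta)\varphi\ge\frac{1-\beta}{\alpha}-\frac{1-\beta}{4\alpha^2}\ge\frac{1-\beta}{\alpha}-\frac{1-\beta^2}{4\alpha^2}\ge0.$$

If the first bracket in Theorem 1 is negative, there is nothing to prove. Otherwise both of its brackets are non-negative and are at most the corresponding factors in Lemma 2. ∎

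Since $P(\mathcal E)\subseteq T(\mathcal E)$, the same bound holds for $\operatorname{wc}(P(\mathcal E),S(\mathcal E))$. This is Corollary 2 of [5].

### 3.4 The limit of many rays

The bound in Theorem 1 never exceeds $1/\alpha-1/(4\alpha^2)$. Applying Lemma 1 in another lattice basis gives the true limit. This result is not used elsewhere in the paper.

**Proposition 1.** *For every fixed $\alpha\ge1$,*

$$\lim_{n\to\infty}\ \Pr_{\mathcal E\sim\mathcal D^2_n}\big(\operatorname{wc}(T(\mathcal E),S(\mathcal E))\ge\alpha\big)=1.$$

*Proof.* Almost surely $f_1/f_2$ is irrational; fix such an $f$. The set $\{af:a\in\mathbb Z^2\}$ is dense in $\mathbb R$, so some $a\in\mathbb Z^2$ has $0<af<1/(4\alpha)$. Dividing by a common factor, we may take $a_1,a_2$ coprime. Then $a$ is the first row of an integer matrix $U$ of determinant 1. Applying $U$ to $f$ and to all rays changes neither $S(\mathcal E)$ nor $T(\mathcal E)$, since $U$ permutes the integer points, the splits and the triangles.

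The directions leading from $Uf$ to $\{0\}\times(0,\frac14)$, and those leading to $\{0\}\times(\frac34,1)$, form two non-empty open cones. With probability tending to 1, each cone contains some $Ur^j$. In that case Lemma 1 applies with $d>1/(2af)>2\alpha$. Integrating over $f$ and using bounded convergence finishes the proof. ∎

## 4 Average-cost measure

**Theorem 2** ([5, Theorem 2]). *Let $0<\epsilon\le1$, $\alpha>1$ and $m\ge1$ be fixed. For all sufficiently large $n$,*

$$\Pr_{\mathcal E\sim\mathcal D^m_n}\big(\operatorname{avg}(P(\mathcal E),G(\mathcal E),\mathcal P_\epsilon)\le\alpha\big)\ \ge\ 1-\frac1n.$$

The gap is small as soon as every direction is close to a cheap ray. This condition does not involve $f$, and it can be checked on a fixed finite cover of the sphere.

### 4.1 A deterministic bound on the gap

We write $\|\cdot\|$ for the Euclidean norm. The second half of the next proof is a condensed form of the argument for Lemma 9 in [5].

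**Lemma 3.** *Let $\mathcal E$ have unit rays and $f\in(0,1)^m$. Let $c\in[\epsilon,1]^n$ and $\lambda,M>0$. Suppose that for every unit vector $w$ there is an index $j$ with $wr^j\ge\lambda$ and $c_j\le M$. Then*

$$\operatorname{gap}(P(\mathcal E),G(\mathcal E),c)\le\frac{M}{\lambda\epsilon}.$$

*Proof.* Let $f+t$ be an integer point nearest to $f$, so that $|t_i|=\operatorname{dist}(f_i,\mathbb Z)>0$. Consider the dual pair of linear programs

$$\min\Big\{cs:\sum_j r^js_j=t,\ s\ge0\Big\},\qquad \max\{yt: yr^j\le c_j\text{ for all }j\}.$$

The vector $y=0$ is dual feasible. For any other feasible $y$, the hypothesis with $w=y/\|y\|$ gives $\lambda\|y\|\le yr^j\le M$ for some $j$. By LP duality, the primal has a solution of cost at most $M\|t\|/\lambda$. This solution lies in $P(\mathcal E)$.

Now let $s\in G(\mathcal E)$. By (1), the $i$th simple split cut implies $|t_i|\le\sum_j|r^j_i|s_j$. Multiplying by $|t_i|$, summing over $i$ and using Cauchy–Schwarz, we get

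$$\|t\|^2\le\sum_js_j\sum_i|t_i||r^j_i|\le\|t\|\sum_js_j.$$

Hence $cs\ge\epsilon\|t\|$. Dividing the two bounds proves the lemma. ∎

### 4.2 Proof of Theorem 2

Fix $\lambda\in(1/\alpha,1)$. Cover the unit sphere by $N$ congruent caps, each of probability $\sigma>0$, so small that any two points in the same cap have inner product at least $\lambda$. Since $\alpha\lambda>1$, there is an integer $k\ge1$ with $\epsilon+N/(k+1)\le\alpha\lambda\epsilon$. None of these choices depends on $n$.

Suppose that every cap contains at least $k$ rays of $\mathcal E$. Let $\epsilon+Y_i$ be the least cost of a ray in the $i$th cap. The minimum of $k$ independent uniform variables on $[0,1]$ has mean $1/(k+1)$, so $\mathbb E_c[Y_i]\le1/(k+1)$. For every $c\in[\epsilon,1]^n$, Lemma 3 applies with $M=\epsilon+\sum_iY_i$. Taking expectations,

$$\operatorname{avg}(P(\mathcal E),G(\mathcal E),\mathcal P_\epsilon)\le\frac{\epsilon+N/(k+1)}{\lambda\epsilon}\le\alpha.$$

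If $n\ge k$ and a cap contains fewer than $k$ rays, then some $n-k$ rays all miss it. So our supposition fails with probability at most $N\binom nk(1-\sigma)^{n-k}$. This decays exponentially in $n$, and is eventually below $1/n$. ∎

## 5 The mixed integer case

Add to the ensemble $p$ unit vectors $q^1,\dots,q^p$ whose variables are integral, and let

$$\tilde P(\mathcal E)=\Big\{(s,z)\in\mathbb R^n_+\times\mathbb Z^p_+: f+\sum_jr^js_j+\sum_lq^lz_l\in\mathbb Z^m\Big\}.$$

Let $\tilde G(\mathcal E)$ be the simple split closure obtained by treating all $n+p$ variables as continuous. The distributions $\tilde{\mathcal D}^m_{n,p}$ and $\tilde{\mathcal P}_\epsilon$ draw $f$, the $n+p$ vectors and their costs as in Section 2.

**Theorem 3** ([5, Theorem 4]). *Let $0<\epsilon\le1$, $\alpha>1$ and $m\ge1$ be fixed. For all sufficiently large $n$ and every $p$,*

$$\Pr_{\mathcal E\sim\tilde{\mathcal D}^m_{n,p}}\big(\operatorname{avg}(\tilde P(\mathcal E),\tilde G(\mathcal E),\tilde{\mathcal P}_\epsilon)\le\alpha\big)\ \ge\ 1-\frac1n.$$

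*Proof.* Lemma 3 holds for $\tilde P$ and $\tilde G$ when its hypothesis is met by the rays $r^1,\dots,r^n$. In the first half of its proof set $z=0$, and in the second half sum over all $n+p$ variables. Section 4.2 then applies unchanged. ∎
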